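\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}\def\cS{\mathcal{S}}\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}\def\hY{\hat{Y}}
\def\bC{\mathbf{C}}\def\bQ{\mathbf{Q}}\def\bT{\mathbf{T}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bhY{\hat{\mathbf{Y}}}\def\bhy{\hat{\mathbf{y}}}
\def\bq{\mathbf{q}}\def\bt{\mathbf{t}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}

\begin{document}
\title{A Short Proof for Slepian-Wolf Coding\\ Over Cooperative Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
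\maketitle

\begin{abstract}
This paper gives a short proof of the sufficient condition of Yassaee and Aref
for multicasting discrete memoryless correlated sources over a cooperative
relay network with finite alphabets. The theorem is obtained in full, with
arbitrary sets of sources and destinations, with time sharing, and without
constraints on the cuts that contain no source. Each node quantizes its
observation by an \emph{exponential race}, using a codebook indexed by its own
history. Every block then has exactly the intended i.i.d.\ distribution, and
the codebook acts on the histories like a random binning. Each destination
selects the most probable histories that the codebook allows, and a union bound
finishes the argument. The proof rests on the weak law of large numbers and on
the distribution of the minimum of independent exponential variables. It needs
no typical sets, no covering, packing or Markov lemma, no compression rates and
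no polytopes. Unlike the original scheme, it decodes only at the end of the
transmission.
\end{abstract}

\section{Introduction}
Suppose that several stations record related data, and that some stations need
all of the records. The stations share a noisy medium, and each of them may
send its own data, listen, and help the others at the same time. If the records
are modeled as discrete memoryless correlated sources (DMCS) and the medium as
a cooperative relay network, we arrive at the following question:

\emph{The nodes of a set $\cA$ observe the sources $U_{\cA}$. When can every
node of a set $\cD$ recover $U_{\cA}$, if the network is used once per source
symbol?}

For noiseless links to a single receiver, the answer is the Slepian-Wolf (SW)
theorem \cite{sw}. Tuncel \cite{tuncel} settled the case of a broadcast channel
with side information at the receivers. For general networks, Yassaee and Aref
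\cite[Theorem 2]{ya} found a sufficient condition with one inequality per cut,
based on the compress-and-forward (CF) strategy of \cite{cover}. They analyze a
sliding window decoder for each ordered partition of the nodes, merge the
resulting regions by a covering theorem for polytopes, and remove some surplus
constraints by induction.

For independent messages, the same condition is the noisy network coding bound
of Lim, Kim, El Gamal and Chung \cite{nnc}, who built on the work of
Avestimehr, Diggavi and Tse \cite{adt}. Theirs is the simplest earlier proof
that we know, and it is the natural one to adapt to correlated sources. It
avoids the geometry by repeating one long message in all blocks and decoding
the blocks together. It still relies on the covering lemma, the conditional
typicality (Markov) lemma and the joint typicality lemma, and on compression
rates that are eliminated at the end. Other proofs use backward decoding
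\cite{wu,hou}, a shift operation on ordered partitions for a single source
\cite{ponniah}, or a general typicality-based theorem applied to the unfolded
network \cite{lee}. Closest to our point of view is \cite[Section 4.9]{osrb},
where Yassaee, Aref and Gohari derive the bound for the three-node relay
channel from SW decoding. Their relay encoder depends on its whole past, and
the i.i.d.\ distribution is approximated in total variation by a theorem on
random binning.

In this paper, we prove \cite[Theorem 2]{ya} without any of these coding
lemmas. Each node selects its quantized observation by an exponential race.
The selected sequence has exactly the desired distribution, so the covering and
Markov lemmas are not needed. The exponential variable attached to the winner
is small, and the destination can test for this. The test takes the place of
both the compression index and the packing argument. What is left is the
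counting step of the SW theorem and a telescoping sum.

The ingredients have the following origins. Repeating the source in every
block, decoding without insisting on the correct quantizations, and sorting
errors by cuts come from \cite{adt,nnc}. The race is the discrete form of the
Poisson functional representation of Li and El Gamal \cite{sfrl}. Li and
Anantharam \cite{pml} showed that this representation can replace covering and
packing lemmas, and Liu and Li \cite{liu} applied it to one-shot acyclic
networks, a model which they note does not include that of \cite{nnc}. Sorting
the paths of a tree code by the times at which they leave the true path is used
for streaming SW coding in \cite{cds}. Our contribution is the way these are
combined, and the resulting proof.

Section \ref{sec:pre} sets up the notation, the race and the model. Section
\ref{sec:main} states and proves the theorem, and Section \ref{sec:con} offers
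concluding comments. One entropy identity is checked in the Appendix.

\section{Preliminaries and Definitions}\label{sec:pre}
\subsection{Notation}
All alphabets, including those of auxiliary variables, are finite, and
logarithms are binary. The set of nodes is $\cV=\{1,\dots,V\}$. We write
$\cW^C=\cV\setminus\cW$, $\cV_{-d}=\cV\setminus\{d\}$,
$X_{\cW}=(X_v:v\in\cW)$ and $R_{\cW}=\sum_{v\in\cW}R_v$. Sequences of length
$n$ are set in boldface. A p.m.f.\ applied to sequences means the product
p.m.f., e.g., $p(\bx|\by)=\prod_i p(x_i|y_i)$. If $(\bX,\bY)$ consists of $n$
i.i.d.\ copies of $(X,Y)$, the weak law of large numbers gives
\begin{equation}\label{eq:lln}
-\tfrac1n\log p(\bX|\bY)\longrightarrow H(X|Y)\quad\text{in probability}.
\end{equation}

\subsection{Exponential Race}
The following fact is classical. We write $\mathrm{Exp}(1)$ for the exponential
distribution with mean one.

\begin{lemma}\label{le:race}
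Let $P$ be a p.m.f.\ on a finite set, and attach independent $\mathrm{Exp}(1)$
variables $E_a$ to its elements. Let $M=\min_a E_a/P(a)$, where $E_a/0=\infty$,
and let $J$ be the minimizer. Then $J\sim P$ and $M\sim\mathrm{Exp}(1)$.
\end{lemma}
\begin{IEEEproof}
The variables $E_a/P(a)$ are independent and exponential with rates $P(a)$.
Hence, for $m\ge0$,
\[
\PP[J=a,\,M>m]=\int_m^\infty P(a)e^{-P(a)s}\prod_{a'\ne a}e^{-P(a')s}\,ds
=P(a)e^{-m}.
\]
\end{IEEEproof}

\subsection{System Model}
The network is a memoryless channel $p(y_{\cV}|x_{\cV})$, in which node $v$ has
input $X_v\in\cX_v$ and output $Y_v\in\cY_v$. The sources are i.i.d.\ copies of
$U_{\cA}\sim p(u_{\cA})$, and node $v$ observes $U_v\in\cU_v$. For
$v\notin\cA$, we let $U_v$ be a constant. The set $\cD$ of destinations may
intersect $\cA$.

\begin{definition}[{\cite[Definition 3]{ya}}]
An $(s,r)$ code specifies the input of each node $v$ at each time $i\le r$ as a
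function of $(U_v^s,Y_v^{i-1})$, and an estimate of $U_{\cA}^s$ at each
$d\in\cD$ as a function of $(U_d^s,Y_d^r)$. The sources \emph{can reliably be
multicast} to $\cD$ if there is a sequence of codes with $s\to\infty$ and
$r/s\to1$ along which the error probability of every destination tends to zero.
\end{definition}

\section{Feasibility Constraints for Reliable Multicasting}\label{sec:main}
In the CF schemes of \cite{ya,nnc}, a node searches a codebook of prescribed
rate for a sequence that is typical with its observation, and the index found
selects its next codeword. We use no index. A node keeps a \emph{history},
made of its source sequence and its past inputs and quantized outputs. For
each possible history the codebook has an independent \emph{page}, which tells
the node what to send and how to quantize. A page accepts the pair that it
actually produces with high probability, but it accepts a pair fixed in advance
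with probability at most about $2^{-nR_v}$, for a rate $R_v$ defined below.
A destination can therefore use the pages as an SW decoder uses bin indices.

We now state the result.

\begin{theorem}[{\cite[Theorem 2]{ya}}]\label{thm:main}
Let $Q$ and $\hY_{\cV}$ be auxiliary random variables with joint p.m.f.
\begin{equation}\label{eq:dist}
p(q)\,p(u_{\cA})\Big[\prod_{v\in\cV}p(x_v|q)\,p(\hat y_v|x_v,y_v,q)\Big]
p(y_{\cV}|x_{\cV}).
\end{equation}
Suppose that every nonempty $\cS\subseteq\cA$ satisfies
\begin{equation}\label{eq:main}
H(U_{\cS}|U_{\cA\setminus\cS})<
\min_{d\in\cD\setminus\cS}\ \min_{\cS\subseteq\cW\subseteq\cV_{-d}}
\Big[I(X_{\cW};Y_d\hY_{\cW^C\setminus\{d\}}|X_{\cW^C}Q)
-I(Y_{\cW};\hY_{\cW}|X_{\cV}Y_d\hY_{\cW^C\setminus\{d\}}Q)\Big].
\end{equation}
Then $U_{\cA}$ can reliably be multicast to $\cD$, even by codes with $r=s$.
\end{theorem}

A minimum over the empty set is $+\infty$. The exclusion of $\cS=\emptyset$ is
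implicit in \cite{ya}, since $\cS=\cW=\emptyset$ would require $0<0$.

\begin{remark}\label{re:sw}
Put $T_v=(X_v,\hY_v)$ and $Z_d=(Q,X_d,Y_d)$, and for $\cW\subseteq\cV_{-d}$
define
\begin{equation}\label{eq:RG}
R_v=H(X_v|Q)+H(\hY_v|X_vY_vQ),\qquad
G_d(\cW)=H(T_{\cW}|T_{\cV_{-d}\setminus\cW}Z_d).
\end{equation}
The bracket in \eqref{eq:main} equals $R_{\cW}-G_d(\cW)$; see the Appendix. So
\eqref{eq:main} says that
\begin{equation}\label{eq:sw}
H(U_{\cS}|U_{\cA\setminus\cS})+G_d(\cW)<R_{\cW}
\quad\text{whenever } d\in\cD,\ \ \emptyset\ne\cS\subseteq\cA,\ \
\cS\subseteq\cW\subseteq\cV_{-d}.
\end{equation}
This is a condition of SW type with bin rates $R_v$. The same rates appear in
the proof of \cite[Lemma 5]{ya}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Given an integer $B\ge1$, a \emph{chain} for $d$ is a sequence
$\bC=(\cW_0,\dots,\cW_B)$ with
\[
\emptyset\ne\cW_0\subseteq\cA,\qquad
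\cW_0\subseteq\cW_1\subseteq\dots\subseteq\cW_B\subseteq\cV_{-d}.
\]
The following lemma is proved in Subsection \ref{sub:code}.

\begin{lemma}\label{le:chain}
Fix $B\ge1$. Suppose that, for every $d\in\cD$ and every chain for $d$,
\begin{equation}\label{eq:chain}
B\,H(U_{\cW_0}|U_{\cA\setminus\cW_0})+\sum_{b=1}^B G_d(\cW_b)
<\sum_{b=1}^B R_{\cW_{b-1}}.
\end{equation}
Then there are $(nB,nB)$ codes whose error probabilities tend to zero as
$n\to\infty$.
\end{lemma}

Choose $\delta>0$ so that each of the finitely many inequalities \eqref{eq:sw}
holds with a gap of at least $\delta$, and choose $B>R_{\cV}/\delta$. Given a
chain, add up \eqref{eq:sw} with $\cS=\cW_0$ and $\cW=\cW_1,\dots,\cW_B$. The
left side of \eqref{eq:chain} is then at most
\[
\sum_{b=1}^B R_{\cW_b}-B\delta
=\sum_{b=1}^B R_{\cW_{b-1}}+\big(R_{\cW_B}-R_{\cW_0}-B\delta\big)
<\sum_{b=1}^B R_{\cW_{b-1}},
\]
because $R_{\cW_B}-R_{\cW_0}\le R_{\cV}$. Thus Lemma \ref{le:chain} applies.
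\end{IEEEproof}

\subsection{Coding with exponential races (Proof of Lemma \ref{le:chain})}
\label{sub:code}
We send $U_{\cA}^{nB}$ in $B$ blocks of $n$ channel uses. Fix $\epsilon>0$ so
small that all the inequalities \eqref{eq:chain} remain true when each $R_v$ is
replaced by $R_v-\epsilon$, and put $\gamma_v=2^{-n(R_v-\epsilon)}$.

\subsubsection*{Codebook generation at node $v$}
Draw one sequence $\bQ\sim p(\bq)$, common to all nodes and all blocks. A
\emph{history of length $b$} of node $v$ is a tuple $h=(u,\bt_1,\dots,\bt_b)$
with $u\in\cU_v^{nB}$ and $\bt_j\in\cX_v^n\times\hat{\cY}_v^n$. For each
history $h$ of length $0,\dots,B-1$, generate a \emph{page} consisting of
\begin{itemize}
\item a codeword $\bX_v(h)\sim p(\bx_v|\bQ)$, and
\item an $\mathrm{Exp}(1)$ variable $E_v(h,\bhy)$ for every
$\bhy\in\hat{\cY}_v^n$.
\end{itemize}
Given $\bQ$, all these variables, over all nodes and histories, are
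independent. We say that the page of $h$ \emph{accepts} the pair
$\bt=(\bx,\bhy)$ if
\[
\bX_v(h)=\bx\qquad\text{and}\qquad p(\bx|\bQ)\,E_v(h,\bhy)\le\gamma_v.
\]
Given $\bQ$, these two events are independent. The first has probability
$p(\bx|\bQ)$. If this is positive, the second has probability at most
$\gamma_v/p(\bx|\bQ)$, since $1-e^{-a}\le a$. So for fixed $h$ and $\bt$,
\begin{equation}\label{eq:accept}
\PP[\text{the page of $h$ accepts $\bt$}\mid\bQ]\le\gamma_v.
\end{equation}

\subsubsection*{Encoding at node $v$}
The node starts with the history $\Theta_{v,0}=U_v^{nB}$. In block $b$, it
sends $\bX_{v,b}=\bX_v(\Theta_{v,b-1})$, receives $\bY_{v,b}$, and computes
\begin{equation}\label{eq:race}
\bhY_{v,b}=\argmin_{\bhy}\
\frac{E_v(\Theta_{v,b-1},\bhy)}{p(\bhy|\bX_{v,b},\bY_{v,b},\bQ)}.
\end{equation}
It then appends $\bT_{v,b}=(\bX_{v,b},\bhY_{v,b})$ to $\Theta_{v,b-1}$ to form
$\Theta_{v,b}$. Here and below, ties are broken by a fixed rule.

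The pages used in block $b$ belong to histories of length $b-1$, and no earlier
block looks at such pages. Given $\bQ$ and the past, they therefore have their
original distribution. It follows that the inputs $\bX_{v,b}$ are conditionally
independent with p.m.f.s $p(\bx_v|\bQ)$, and that the exponential variables in
\eqref{eq:race} are i.i.d.\ and independent of
$(\bQ,\bX_{\cV,b},\bY_{\cV,b})$. By Lemma \ref{le:race}, for every $b$,
\begin{equation}\label{eq:iid}
(\bQ,\bX_{\cV,b},\bY_{\cV,b},\bhY_{\cV,b})
\text{ consists of $n$ i.i.d.\ copies of }(Q,X_{\cV},Y_{\cV},\hY_{\cV}).
\end{equation}

\subsubsection*{Decoding at node $d$}
The node knows $U_d^{nB}$ and $\bZ_b=(\bQ,\bX_{d,b},\bY_{d,b})$ for all $b$. A
\emph{candidate} $\theta$ assigns to each $v\ne d$ a history
$(u_v,\bt_{v,1},\dots,\bt_{v,B})$, whose initial part of length $b$ is denoted
by $\theta_{v,b}$. The candidate is \emph{admissible} if the page of
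$\theta_{v,b-1}$ accepts $\bt_{v,b}$ for all $v\ne d$ and $1\le b\le B$. Its
\emph{weight} is
\[
w(\theta)=p(u_{\cV_{-d}},U_d^{nB})\prod_{b=1}^B p(\bt_{\cV_{-d},b},\bZ_b),
\]
computed from the marginals of \eqref{eq:dist}. The decoder takes an admissible
candidate of largest weight and outputs its source sequences, together with its
own. If no candidate is admissible, it outputs a fixed guess.

\subsubsection*{Error Probability Analysis}
Fix $d$, and average over the codebook. Let $\Theta$ be the candidate formed by
the true histories; $w(\Theta)>0$ almost surely by \eqref{eq:iid}. If a
candidate $\theta$ has a wrong source sequence, then the sets
\[
\cW_b=\{v\ne d:\ \theta_{v,b}\ne\Theta_{v,b}\},\qquad 0\le b\le B,
\]
form a chain, because two histories that differ continue to differ when they
are extended. For a chain $\bC$, let $\cN_{\bC}$ be the set of candidates that
give rise to $\bC$ and satisfy $w(\theta)\ge w(\Theta)$. An error implies one
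of the events
\[
\cE_0=\{\Theta\text{ is not admissible}\},\qquad
\cE_{\bC}=\{\text{some member of $\cN_{\bC}$ is admissible}\}.
\]
The number of chains does not depend on $n$, so it is enough to show that each
of these events has vanishing probability.

\emph{1) The true candidate is admissible.}
Let $M_{v,b}$ be the minimum attained in \eqref{eq:race}. Then
\[
p(\bX_{v,b}|\bQ)\,E_v(\Theta_{v,b-1},\bhY_{v,b})
=p(\bX_{v,b}|\bQ)\;p(\bhY_{v,b}|\bX_{v,b},\bY_{v,b},\bQ)\;M_{v,b}.
\]
By Lemma \ref{le:race}, $M_{v,b}\sim\mathrm{Exp}(1)$ for every $n$, so
$\frac1n\log M_{v,b}\to0$ in probability. By \eqref{eq:lln} and \eqref{eq:iid},
$-\frac1n\log$ of the right side therefore tends to $R_v$ in probability. Hence
the left side is at most $\gamma_v=2^{-n(R_v-\epsilon)}$ with probability
tending to one. There are fewer than $VB$ pairs $(v,b)$ with $v\neq d$, so
$\PP[\cE_0]\to0$.

\emph{2) There are few competitors.}
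Fix a chain $\bC$. Consider the candidates with $u_v=U_v^{nB}$ for
$v\notin\cW_0$ and $\bt_{v,b}=\bT_{v,b}$ for $v\notin\cW_b$, $1\le b\le B$.
They include $\Theta$ and all of $\cN_{\bC}$. On these candidates, $w(\theta)$
is a positive multiple of
\[
\pi(\theta)=p(u_{\cW_0}|U^{nB}_{\cA\setminus\cW_0})
\prod_{b=1}^B p(\bt_{\cW_b,b}|\bT_{\cV_{-d}\setminus\cW_b,b},\bZ_b),
\]
and $\pi$ sums to one over them. Every $\theta\in\cN_{\bC}$ thus has
$\pi(\theta)\ge\pi(\Theta)$, and
\begin{equation}\label{eq:count}
|\cN_{\bC}|\le1/\pi(\Theta).
\end{equation}

\emph{3) Each competitor is rarely admissible.}
Condition on the \emph{run}, by which we mean $\bQ$, the sources, and all the
sequences $\bX_{v,b},\bY_{v,b},\bhY_{v,b}$. The run determines $\Theta$ and
$\cN_{\bC}$. Each possible value of the run names the pages that are visited,
namely those of the $\Theta_{v,b-1}$, and the probability of that value given
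the codebook depends only on $\bQ$ and these pages. So, given the run, the
unvisited pages are still independent and have their original distribution
given $\bQ$.

Let $\theta\in\cN_{\bC}$. For $1\le b\le B$ and $v\in\cW_{b-1}$, the page of
$\theta_{v,b-1}$ is unvisited, because $\theta_{v,b-1}\ne\Theta_{v,b-1}$.
Different pairs $(v,b)$ give different pages. By \eqref{eq:accept},
\begin{equation}\label{eq:gamma}
\PP[\theta\text{ is admissible}\mid\text{run}]\le
\Gamma:=\prod_{b=1}^B\ \prod_{v\in\cW_{b-1}}\gamma_v.
\end{equation}

\emph{4) Union bound.}
From \eqref{eq:count} and \eqref{eq:gamma},
\begin{equation}\label{eq:union}
\PP[\cE_{\bC}]\le\EE\big[\min\{1,\ \Gamma/\pi(\Theta)\}\big].
\end{equation}
Apply \eqref{eq:lln} to each of the $B+1$ factors of $\pi(\Theta)$, using
\eqref{eq:iid} for the last $B$. This gives, in probability,
\[
\frac1n\log\frac{\Gamma}{\pi(\Theta)}\longrightarrow
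B\,H(U_{\cW_0}|U_{\cA\setminus\cW_0})+\sum_{b=1}^B G_d(\cW_b)
-\sum_{b=1}^B\ \sum_{v\in\cW_{b-1}}(R_v-\epsilon).
\]
The limit is negative by the choice of $\epsilon$. So $\Gamma/\pi(\Theta)\to0$
in probability, and \eqref{eq:union} tends to zero by bounded convergence.

The codebook and the encoders do not depend on $d$. Hence the sum of the error
probabilities over $d\in\cD$, averaged over the codebook, tends to zero. For
each $n$, fix a codebook (that is, $\bQ$ and the pages) for which this sum is at
most its average. This gives deterministic $(nB,nB)$ codes and proves Lemma
\ref{le:chain}. \hfill$\square$

\begin{remark}
The i.i.d.\ property of the sources was used only to find the limit of
$-\frac1{nB}\log p(U^{nB}_{\cW_0}|U^{nB}_{\cA\setminus\cW_0})$. If the source
sequences are replaced by independent uniform messages of rates $\rho_v$, this
limit is $\sum_{v\in\cW_0}\rho_v$. The same proof then gives the multicast
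noisy network coding bound \cite[Theorem 1]{nnc}.
\end{remark}

\section{Conclusions}\label{sec:con}
We proved the sufficient condition of Yassaee and Aref for finite-alphabet
networks by an argument close to that of the SW theorem. The exponential race
produces exact i.i.d.\ statistics, and it also supplies a test that acts as a
bin of rate $R_v$. Causality delays each test by one block, which costs at most
$R_{\cV}/B$ per channel use. Quantizations need not be decoded correctly, so no
closing blocks are required and cuts without a source never arise. Our decoder
waits for the whole transmission. The sliding window decoder of \cite{ya}, and
the polytope identity behind it, remain of separate interest when delay
matters.

\appendices
\section{Equivalence of Constraints \eqref{eq:main} and \eqref{eq:sw}}
Fix $d$ and $\cW\subseteq\cV_{-d}$, and let
$K=(Q,X_{\cW^C},Y_d,\hY_{\cW^C\setminus\{d\}})$. By \eqref{eq:dist}, the $X_v$
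are independent given $Q$. Given $(Q,X_{\cV},Y_{\cV})$, the $\hY_v$ are
independent, and the law of $\hY_v$ depends only on $(X_v,Y_v,Q)$. These facts
give the first line below, and the chain rule gives the second:
\begin{align*}
R_{\cW}&=H(X_{\cW}|X_{\cW^C}Q)+H(\hY_{\cW}|Y_{\cW}X_{\cW}K),\\
G_d(\cW)&=H(X_{\cW}|K)+H(\hY_{\cW}|X_{\cW}K).
\end{align*}
Subtracting, we obtain
\[
R_{\cW}-G_d(\cW)=I(X_{\cW};Y_d\hY_{\cW^C\setminus\{d\}}|X_{\cW^C}Q)
-I(Y_{\cW};\hY_{\cW}|X_{\cW}K),
\]
which is the bracket in \eqref{eq:main}.

\end{document}
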